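# Nonlinear ICA with overlapping outliers: optimal bias, exact recovery and the breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear independent component analysis (ICA) recovers latent sources whose distribution is modulated by an auxiliary variable. When the data contain outliers, existing theory leaves a bias proportional to the contamination ratio, unless the outliers are separated from the clean data. In this paper, we show that this bias can be removed without separation. We study the conditionally exponential model with arbitrary outlier densities, and measure by a coefficient $\eta$ how tightly the outliers are tied to the modulation. This coefficient never exceeds the contamination ratio, and it vanishes when outliers and modulation vary independently. We first prove that, below a constant contamination level and with sufficiently varied modulation, the optimal recovery error is of order $\eta$. We then treat heavy contamination with $\eta=0$. If the natural parameters fill a region, the sources are identified exactly, up to the usual indeterminacies, for contamination ratios below $(1-\beta)/(2-\beta)$, where $\beta$ is the mass shared by all clean densities. Above this value, identifiability fails.

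## 1 Introduction

Nonlinear ICA seeks independent latent sources from an unknown invertible mixture of them. Independence alone does not determine the sources (Hyvärinen and Pajunen, 1999). They become identifiable when their distribution changes with an observed auxiliary variable, such as the segment label in time contrastive learning (TCL) (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020).

Sasaki et al. (2020) studied this problem when both the fraction and the density of outliers depend on the auxiliary variable. Their main theorem expresses the bias of the learned features to first order in the contamination ratio. They also proposed methods based on the $\gamma$-divergence (Fujisawa and Eguchi, 2008), developed further by Sasaki and Takenouchi (2022). Under heavy contamination, these methods are justified when the outliers are essentially separated from the clean data.

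Other work controls different perturbations. Lyu and Fu (2022) consider sampling and approximation errors, and Buchholz and Schölkopf (2024) consider misspecified mixing functions. Nielsen et al. (2025, 2026) bound the distance between representations by a distance between conditional distributions. Such a bound does not tend to zero while a fixed fraction of outliers remains. Exact identification is known for additive noise of unknown law (Hälvä et al., 2021; Gassiat et al., 2022) and for classes that contaminate each other (Katz-Samuels et al., 2019). Neither model allows a new, arbitrary outlier density in each segment.

Here, we show that the unavoidable bias is governed by the coupling between outliers and modulation. Theorem 1 removes the density ratio and exact approximation assumptions of Sasaki et al. (2020), and replaces the contamination ratio by the smaller coefficient $\eta$. The resulting rate is optimal. Theorem 2 gives exact recovery under heavy, overlapping and heterogeneous contamination, together with the exact breakdown point.

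The coefficient $\eta$ adapts the idea of *independent support*, quantified by a Hausdorff distance, from Wang and Jordan (2021) and Roth et al. (2023). They apply it to latent coordinates, whereas we apply it to the clean and outlying parts of a density.

## 2 Background

Data $x\in\mathbb R^d$ are generated as $x=f(s)$ and observed with an auxiliary variable $u$, which ranges over an arbitrary set. The clean, or *target*, density of the sources is

$$
p^\star(s|u)=p_{\lambda(u)}(s),\qquad p_\lambda(s):=\frac{\exp(\lambda^\top q(s))}{Z(\lambda)},\qquad q(s):=(q_1(s_1),\dots,q_d(s_d))^\top. \tag{1}
$$

All of $f$, $q$ and $\lambda(\cdot)$ are unknown. The goal is a feature $h$ for which the residual $r$ in

$$
q(s)+r(s)=Ah(x)+\alpha \tag{2}
$$

vanishes for some invertible matrix $A$ and vector $\alpha$. As in TCL, the remaining linear indeterminacy is left to linear ICA.

Following Huber (1964) and Sasaki et al. (2020), the sources are actually drawn from

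$$
P_u:=(1-\epsilon(u))\,p_{\lambda(u)}+\epsilon(u)\,\delta_u, \tag{3}
$$

where $\delta_u$ is an outlier density. We write $\epsilon_{\max}:=\sup_u\epsilon(u)$. The total variation distance $\mathrm{TV}$ is invariant under $f$, so we use one symbol for a density of $s$ and the corresponding density of $x$.

Theorem 1 of Sasaki et al. (2020) assumes that $\delta_u/p_{\lambda(u)}$ is finite and that the *contaminated* density has exactly the form

$$
\log P_u(x)=a(x)+w(u)^\top h(x)+b(u),\qquad h(x)\in\mathbb R^d. \tag{4}
$$

Under rank conditions and for small $\epsilon_{\max}$, it gives (2), where $r$ is to first order a linear combination of the functions $\epsilon(u)\delta_u/p_{\lambda(u)}$. The expansion is not uniform over outlier densities. Moreover, (4) is a restriction on the outliers, because a mixture (3) need not belong to a $d$-dimensional exponential family.

## 3 Influence of outliers in nonlinear ICA

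This section defines the coupling coefficient and shows that it determines the optimal bias.

### 3.1 Coupling between outliers and modulation

We combine the target density at $u$ with the outliers at $u'$, and ask whether the result is close to some observed density:

$$
\eta:=\sup_{u,u'}\ \inf_{u''}\ \mathrm{TV}\big((1-\epsilon(u'))p_{\lambda(u)}+\epsilon(u')\delta_{u'},\ P_{u''}\big). \tag{5}
$$

For $u''=u$, both densities dominate $(1-\epsilon_{\max})p_{\lambda(u)}$. Hence, for arbitrary outliers,

$$
\eta\le\epsilon_{\max}. \tag{6}
$$

The gap in (6) can be large. Whatever the size of $\epsilon_{\max}$, we have $\eta=0$ in the following cases:

- The ratio and density of the outliers do not depend on $u$.
- The auxiliary variable ranges over a product set, with one coordinate controlling $\lambda$ and the other controlling the outliers.
- The pairs $(\lambda(u),\epsilon(u)\delta_u)$, $u=1,2,\dots$, are i.i.d., and their law on $\mathbb R^d\times L^1$ has a product set as its support. The conclusion then holds almost surely, since the sample lies in the support and is dense in it.

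The third case covers outliers drawn independently of the modulation, and it also allows strong statistical dependence. Both outlier mechanisms in the TCL experiments of Sasaki et al. (2020) are of these types.

### 3.2 Contaminated model and objective function

Fix an upper bound $\bar\epsilon\in(0,1)$ on $\epsilon_{\max}$. A *model of level $\bar\epsilon$* consists of ratios $\tilde\epsilon(u)\in[0,\bar\epsilon]$, densities $\tilde\delta_u$, and probability densities

$$
\tilde p_u(x)=\exp\{a(x)+w(u)^\top h(x)+b(u)\}.
$$

The functions $a:\mathbb R^d\to\mathbb R$ and $h:\mathbb R^d\to\mathbb R^d$ need only be measurable. With $\tilde P_{u,u'}:=(1-\tilde\epsilon(u'))\tilde p_u+\tilde\epsilon(u')\tilde\delta_{u'}$, our objective is

$$
J:=\max\Big\{\sup_u\mathrm{TV}(\tilde P_{u,u},P_u),\ \ \sup_{u,u'}\inf_{u''}\mathrm{TV}(\tilde P_{u,u'},P_{u''})\Big\}. \tag{7}
$$

The first term measures the fit. The second asks that the model still resemble the data after its outliers are exchanged between segments. The objective involves only the model and the observed densities. The true decomposition (3) is a model with $J=\eta$, so **a model with $J\le\eta$ always exists**.

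### 3.3 Optimal bias in the conditionally exponential case

Fix a closed cube $\Omega\subset\mathbb R^d$ of any size. We measure the residual in (2) by

$$
\mathcal E(h):=\inf_{A\ \text{invertible},\ \alpha}\ \int_\Omega\min\{1,|Ah(f(s))+\alpha-q(s)|\}\,ds .
$$

**Theorem 1.** *Suppose that the following assumptions hold:*

- *(A1) $f$ is a bijection of $\mathbb R^d$, and $f$ and $f^{-1}$ are locally Lipschitz.*
- *(A2) The target density is (1). Each $q_j$ is continuous, and has a continuous nonzero derivative on an open set of full measure. The closure $\Lambda$ of $\{\lambda(u)\}$ is a compact subset of the interior of $\{Z<\infty\}$.*
- *(A3) $\Lambda$ is not contained in a hyperplane.*

*Then there are constants $C,\epsilon_0>0$, depending only on $q$, $\lambda(\cdot)$ and $\Omega$, such that the following statements hold for all outliers with $\epsilon_{\max}\le\bar\epsilon$ and all models of level $\bar\epsilon$.*

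*(a) $\mathcal E(h)\le C(\bar\epsilon+J)$.*

*(b) Suppose in addition that $\bar\epsilon\le\epsilon_0$ and that*

- *(A4) there are $m+1\ge d+3$ distinct values $\lambda(u_0),\dots,\lambda(u_m)$, with $\lambda(u_0)$ in the interior of the convex hull of the others.*

*Then*

$$
\mathcal E(h)\le C(\eta+J). \tag{8}
$$

The proof is given in Appendix B. Assumption (A3) is the usual rank condition, and (A4) holds whenever $\Lambda$ has an interior point. The regularity in (A2) is added to the setting of Sasaki et al. (2020). It is satisfied by Laplace and Gaussian sources whose scales are bounded above and away from zero.

Part (a) is a stability estimate in the spirit of Nielsen et al. (2025, 2026). The main point is part (b): *the contamination ratio does not appear in (8)*. Every model with $J\le\eta$ has error $O(\eta)$, uniformly over all outlier densities. Theorem 1 also covers the features analyzed by Sasaki et al. (2020), since (4) defines a model with $\tilde\epsilon=0$ and $J=0$.

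The next proposition, proved in Appendix D, shows that no method has a better rate.

**Proposition 1.** *Assume (A1)–(A3). There is $c>0$ with the following property. For all small $t>0$, there are two data generating processes with the given $q$ and $\lambda(\cdot)$, identical observed densities and $\eta\le\epsilon_{\max}\le t$, such that every $h$ has $\mathcal E(h)\ge ct$ for at least one of them.*

**Estimated densities.** Suppose that the $P_u$ in (7) are replaced by estimates with total variation error at most $\zeta$. This changes $J$ by at most $\zeta$. Minimizing the estimated objective to accuracy $\zeta$ therefore gives $J\le\eta+3\zeta$, and (8) yields $\mathcal E(h)=O(\eta+\zeta)$.

The constants in the proof depend on $\lambda(\cdot)$ only through the values in (A4) and a compact set containing $\Lambda$. They do not grow with the number of segments. In the i.i.d. case of Section 3.1 with compact support, the coefficient $\eta$ of the first $K$ segments tends to zero almost surely. Under the assumptions of part (b), the error thus tends to zero as $K\to\infty$ and $\zeta\to0$, although the fraction of outliers stays fixed.

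## 4 Exact recovery under heavy contamination

We now drop the requirement that $\bar\epsilon$ be small.

### 4.1 The breakdown point

The mass common to all target densities, known as the Doeblin coefficient, defines a threshold:

$$
\beta:=\int\inf_{\lambda\in\Lambda}p_\lambda(s)\,ds,\qquad \epsilon^\star:=\frac{1-\beta}{2-\beta}.
$$

We call a model *regular* if the closure of $\{w(u)\}$ is a compact subset of the interior of $\{w:\int e^{a+w^\top h}<\infty\}$. The true model is regular by (A2).

**Theorem 2.** *Assume (A1) and (A2), and let $\Lambda$ be the closure of its interior.*

*(a) Let $\eta=0$ and $\epsilon_{\max}\le\bar\epsilon<\epsilon^\star$. Then the minimum of $J$ over regular models of level $\bar\epsilon$ is zero, and every minimizer satisfies*

$$
q(s)=Ah(x)+\alpha\quad\text{almost everywhere on }\mathbb R^d \tag{9}
$$

*for an invertible matrix $A$ and a vector $\alpha$.*

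*(b) Let $\bar\epsilon>\epsilon^\star$. Then there are two data generating processes with the given $q$ and $\Lambda$, identical observed densities, $\eta=0$ and $\epsilon_{\max}\le\bar\epsilon$, such that no $h$ satisfies (9) for both.*

Parts (a) and (b) are proved in Appendices C and D. Conclusion (9) is the one obtained without outliers. Yet the outlier densities may have the same support as the target, may lie in no finite-dimensional family, and may change with $u$ together with their ratio.

The threshold is close to $1/2$ when there are many sources. For Laplace sources, take $q_j(s_j)=-|s_j|$ and $\Lambda=[1,2]^d$. Then

$$
\beta=\Big(\int_0^\infty\min\{e^{-t},2e^{-2t}\}\,dt\Big)^d=(3/4)^d .
$$

With ten sources, recovery is exact even when 48% of the data are outliers.

The idea of the proof is geometric. Any finite set of target densities is the set of maximizers of some linear functional. When $\eta=0$, the observed densities that nearly maximize this functional include these targets combined with the *same* outliers, so the outliers cancel in their differences. A competing model cannot attribute such differences to its own outliers when $\bar\epsilon<\epsilon^\star$. It must reproduce them within its exponential family, and this determines $h$.

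### 4.2 Finitely many segments

The same arguments apply when $\Lambda$ has no interior. If the outliers are known to be common to all segments, they may even form a majority.

**Proposition 2.** *Assume (A1) and (A2), and let $\lambda(u)$ take $d+4$ distinct values that do not lie in a hyperplane. Then (9) holds for a model with $J=0$ in each of the following cases.*

*(a) The ratios and outlier densities of both the data and the model do not depend on $u$. The two ratios may be any numbers in $[0,1)$.*

*(b) The model is regular and of level $\bar\epsilon\ge\epsilon_{\max}$, $\eta=0$, and the $d+4$ target densities have pairwise total variation distances greater than $\bar\epsilon/(1-\bar\epsilon)$.*

The proof is included in Appendix C.

## 5 Conclusion

In the conditionally exponential model, the optimal bias caused by outliers is proportional to their coupling with the modulation. Uncoupled outliers permit exact recovery up to an explicit and sharp breakdown point. These results concern what the data determine, and we do not provide an efficient algorithm for minimizing (7). It remains open whether (8) holds for all $\bar\epsilon<\epsilon^\star$, and whether similar results hold for non-exponential sources.

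## Appendix A: Preliminaries

By (A1), we may transport all densities to the source space and absorb the Jacobian into $a$. We therefore write $h$ for $h\circ f$. For a bounded function $\ell$, put $\ell[p]:=\int\ell p$. Fix a closed cube $Q\subset\Omega$ near which $q$ is a $C^1$ diffeomorphism.

We use the following standard facts:

- In the interior of its parameter domain, an exponential family is a smooth map into $L^1$. For (1), this map is injective and $\log Z$ has a positive definite Hessian.
- Exponentials with distinct exponents are linearly independent over the polynomials on any open set.
- A nonzero analytic function on a connected open set vanishes only on a null set.

By (A2), preimages of null sets under $q$ are null. We write $v\wedge v'$ for the exterior product, which vanishes exactly when $v$ and $v'$ are linearly dependent.

The first lemma is the classical argument for the neighborliness of moment curves (Gale, 1963).

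**Lemma 1.** *For distinct $\lambda_1,\dots,\lambda_k$, there is a bounded $\ell$ supported in $Q$ such that $\ell[p_\lambda]=-\varphi(\lambda)\prod_i|\lambda-\lambda_i|^2$, where $\varphi$ is smooth and positive.*

*Proof.* Let $\psi\ge0$ be a nonzero smooth function supported in the interior of $q(Q)$, and let $D(\lambda):=-\prod_i|\lambda-\lambda_i|^2$. Put $\ell:=1_Q\,|\det\nabla q|\,\big((D(-\nabla)\psi)\circ q\big)$. A change of variables and integration by parts give

$$
\ell[p_\lambda]=D(\lambda)Z(\lambda)^{-1}\int\psi(t)e^{\lambda^\top t}dt.\qquad\square
$$

The second lemma transfers maximizers from the true family to the model. It is a variant of the fact that a face of a Minkowski sum is the sum of the corresponding faces (Schneider, 2014).

**Lemma 2.** *Let $\bar\epsilon\le1/2$, $\eta'>\max\{\eta,J\}$, and let $\ell$ be bounded. Suppose that $\lambda_1,\dots,\lambda_k\in\Lambda$ satisfy $\ell[p_{\lambda_i}]\ge\max_{\lambda\in\Lambda}\ell[p_\lambda]-\sigma$. Then there are $u',u_1',\dots,u_k'$ such that, for every $i$,*

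$$
\mathrm{TV}\big(P_{u_i'},\ (1-\epsilon(u'))p_{\lambda_i}+\epsilon(u')\delta_{u'}\big)\le\eta', \tag{10}
$$

$$
\ell[\tilde p_{u_i'}]\ge\sup_u\ell[\tilde p_u]-2\sigma-14\|\ell\|_\infty\eta'. \tag{11}
$$

*Proof.* By scaling, let $\|\ell\|_\infty\le1$, and prove (11) with $1$ in place of $\|\ell\|_\infty$. Put $M:=\sup_u\ell[P_u]$ and choose $u'$ with $\ell[P_{u'}]\ge M-\eta'$. By continuity, the bound (5) extends from the values $\lambda(u)$ to all of $\Lambda$. This gives $u_i'$ satisfying (10). Hence

$$
\ell[P_{u_i'}]\ge M-\sigma-3\eta',\qquad \ell[\tilde P_{u_i',u_i'}]\ge M-\sigma-5\eta'.
$$

The second term of (7) gives $\ell[\tilde P_{u,u_i'}]\le M+2\eta'$ for every $u$. Subtracting, we obtain

$$
(1-\tilde\epsilon(u_i'))\big(\ell[\tilde p_u]-\ell[\tilde p_{u_i'}]\big)\le\sigma+7\eta',
$$

which implies (11). $\square$

**Lemma 3.** *There are $c,C>0$, depending only on $q$ and $Q$, with the following property. If $L$ is affine and*

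$$
\int_Q\min\{1,|h-q|\}+\int_Q\min\{1,|L(h)|\}\le\sigma\le c,
$$

*then the coefficients of $L$ are at most $C\sigma$ in absolute value.*

*Proof.* Choose $d+1$ small subcubes of $Q$ such that points taken from fixed small neighborhoods of their images under $q$ are uniformly affinely independent. By Markov's inequality, each subcube contains a point $s$ with $|h(s)-q(s)|+|L(h(s))|\le C\sigma$. Interpolating $L$ at these $d+1$ values of $h$ proves the claim. $\square$

## Appendix B: Proof of Theorem 1

Put $\nu:=\bar\epsilon+J$. Since $\mathcal E(h)\le|\Omega|$, it suffices to prove both parts for small $\nu$. Below, $o(1)$ refers to $\nu\to0$. All constants and $o(1)$ terms are uniform over outliers and models.

### B.1 Proof of part (a) and normalization

Let $N(g):=\int_\Omega\min\{1,|g|\}$ and $\zeta_u:=\log(\tilde p_u/p_{\lambda(u)})$. We have $\mathrm{TV}(\tilde p_u,p_{\lambda(u)})\le2\nu$, and the target densities are uniformly bounded below on $\Omega$. The inequality $\min\{1,|\log t|\}\le2|t-1|$ thus gives $N(\zeta_u)\le C\nu$.

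Choose $d+1$ points $u$ with affinely independent $\lambda(u)$. Define $(a',h')$ by requiring, at these points,

$$
a'+\lambda(u)^\top h'-\log Z(\lambda(u))=\log\tilde p_u .
$$

Then $h'=Ah+\alpha$, and $a'-a$ is an affine function of $h$. At the chosen points, $a'+\lambda(u)^\top(h'-q)=\zeta_u$. Therefore

$$
N(a')+N(h'-q)\le C\nu .
$$

If $A$ were singular, affine functions with arbitrarily large coefficients would vanish on $h'$, contrary to Lemma 3. This proves (a).

Rewrite the model in terms of $(a',h')$, drop the primes, and put $r:=h-q$. For every $u$,

$$
(w(u)-\lambda(u))^\top h+b(u)+\log Z(\lambda(u))=\zeta_u-a-\lambda(u)^\top r .
$$

Lemma 3 gives, uniformly in $u$,

$$
w(u)=\lambda(u)+o(1),\qquad b(u)=-\log Z(w(u))+o(1). \tag{12}
$$

Let $G:=\{s\in Q:|a|+|r|\le\sqrt\nu\}$, so that $|Q\setminus G|=o(1)$. The matrix of integrals over $G$ of the products of $1,q_1,\dots,q_d$ with $1,h_1,\dots,h_d$ converges to an invertible Gram matrix. We can thus subtract from $a$ and $h$ affine functions of $h$, with coefficients $o(1)$, so that

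$$
\sup_G(|a|+|r|)=o(1),\qquad a,r_1,\dots,r_d\perp1,q_1,\dots,q_d\ \text{ in }L^2(G). \tag{13}
$$

This is another invertible reparametrization, and (12) remains valid. Define

$$
R_w:=p_w\,(e^{a+w^\top r}-1).
$$

Then $\tilde p_u=(1+o(1))(p_{w(u)}+R_{w(u)})$, where the factor does not depend on $s$.

For the points in (A4), write $\lambda_i:=\lambda(u_i)$ and $w_i:=w(u_i)$. Let $V_i$ be the space of functions $p_{\lambda_i}L(q)$ with $L$ affine. These spaces are linearly independent on $Q$. On any fixed finite-dimensional space of continuous functions on $Q$, the $L^1(G)$ norm is uniformly equivalent to a fixed norm, since $|Q\setminus G|=o(1)$.

Fix $\eta'$ with $\max\{\eta,J\}<\eta'\le2\nu$, which is possible by (6). We will show that $N(r)\le C\eta'$.

### B.2 Comparison of two segments

Let $\Lambda'$ be a compact neighborhood of $\Lambda$ in the interior of $\{Z<\infty\}$. For $i\ne j$, let $\ell_{ij}=\ell_{ji}$ be a large fixed multiple of the function in Lemma 1 for $\{\lambda_i,\lambda_j\}$. Call $g$ *admissible* if it is supported in $\Omega$, satisfies $\|g\|_\infty\le1$, and annihilates $V_i+V_j$.

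**Claim.** *For each admissible $g$, there are $w=\lambda_j+o(1)$ and a function $\chi$ supported in $G$ with $\|\chi\|_\infty=o(1)$, such that $\ell:=1_G\ell_{ij}+g+\chi$ satisfies*

$$
(1+o(1))\,\ell[R_{w_i}]\le(1+o(1))\,\ell[R_w]+C\eta'. \tag{14}
$$

*Proof.* Consider the $2d+2$ functions obtained by multiplying $p_{w_i}$ and $p_{\lambda_j}$ by $1,q_1,\dots,q_d$. Their Gram matrix on $G$ is uniformly invertible, and their integrals against $1_G\ell_{ij}+g$ are $o(1)$. Choose $\chi$ in their span on $G$ so that $\ell$ annihilates them. Then $F(w):=\ell[p_w]$ and its gradient vanish at $w_i$ and at $\lambda_j$.

In $C^2(\Lambda')$ we have $F(w)=\ell_{ij}[p_w]+g[p_w]+o(1)$, and $g[p_w]$ is uniformly bounded in this norm. If the multiple defining $\ell_{ij}$ is large enough, $F$ is concave on fixed small balls around $\lambda_i$ and $\lambda_j$, and negative on the rest of $\Lambda'$. Hence $F\le0$ on $\Lambda'$, and $\lambda_j$ is a maximizer.

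Lemma 2, applied to $\lambda_j$ with $\sigma=0$, gives $u$ such that $\ell[\tilde p_{u_i}]\le\ell[\tilde p_u]+C\eta'$. By (10), $\mathrm{TV}(p_{\lambda(u)},p_{\lambda_j})=o(1)$, so $w:=w(u)=\lambda_j+o(1)$. Since $F(w_i)=0$ and $F(w)\le0$, we obtain (14). $\square$

### B.3 The error on $G$

Put

$$
\rho:=\int_G(|a|+|r|),\qquad \xi_i:=p_{\lambda_i}(a+\lambda_i^\top r).
$$

By (13), $\|R_w-\xi_i\|_{L^1(G)}=o(1)\rho$ whenever $w=\lambda_i+o(1)$. In this subsection, $\approx$ denotes equality up to an error of $L^1(G)$ norm at most $C\eta'+o(1)\rho$.

For admissible $g$ supported in $G$, apply (14) to both $(i,j)$ and $(j,i)$. This gives

$$
\Big|\int_G(\ell_{ij}+g)(\xi_i-\xi_j)\Big|\le C\eta'+o(1)\rho .
$$

Subtracting the case $g=0$ bounds $|g[\xi_i-\xi_j]|$ in the same way. By the duality between $L^1(G)$ and $L^\infty(G)$, there are affine functions $L_{ij}$ of $q$ with

$$
\xi_i-\xi_j\approx p_{\lambda_i}L_{ij}-p_{\lambda_j}L_{ji}.
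$$

Sum this relation around a triangle $i,j,l$. Independence of $V_i,V_j,V_l$ gives $L_{ij}\approx L_{il}$. Let $L_i$ be any one of the $L_{ij}$, and put $v:=\xi_0-p_{\lambda_0}L_0$ and $y_i:=1/p_{\lambda_i}$. Then

$$
a+\lambda_i^\top r\approx L_i+vy_i,\qquad i=0,\dots,m. \tag{15}
$$

Let $H\subset\mathbb R^{m+1}$ consist of the vectors of values of affine functions at $\lambda_0,\dots,\lambda_m$. Let $\pi$ be the orthogonal projection onto $H^\perp$, which has dimension $m-d\ge2$. Write $\pi_i$ for the image of the $i$-th basis vector, and put $L:=(L_i)_i$ and $y:=(y_i)_i$. Projecting (15) gives

$$
\pi L+v\,\pi y\approx0,\qquad\text{and hence}\qquad \pi L\wedge\pi y\approx0 .
$$

On $H^\perp$-valued affine functions $\bar L$ of $q$, the linear map $\bar L\mapsto\bar L\wedge\pi y=\sum_iy_i\,\bar L\wedge\pi_i$ is injective. Indeed, if the image vanishes, independence of the exponentials $y_i$ gives $\bar L\wedge\pi_i=0$ for all $i$, and the $\pi_i$ span at least two dimensions. It follows that $\pi L\approx0$, and so $v\,\pi y\approx0$.

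For each $s$, the function $\lambda\mapsto1/p_\lambda(s)$ is strictly convex. By (A4), $y(s)\notin H$, so $|\pi y|$ is bounded below on $Q$. Thus $v\approx0$, and (15) becomes $a+\lambda_i^\top r\approx L_i$. The orthogonality in (13) now gives $L_i\approx0$. Since the $\lambda_i$ affinely span $\mathbb R^d$, we conclude that $\rho\le C\eta'+o(1)\rho$. Therefore

$$
\rho\le C\eta'. \tag{16}
$$

### B.4 The error outside $G$

Outside $G$, the functions $a$ and $h$ may be arbitrarily large. Put $S:=\sum_{i=0}^m|R_{w_i}|$. We first prove three pointwise inequalities on $\Omega$:

$$
\min\{1,|r|\}\le CS, \tag{17}
$$

$$
|\nabla_wR_w|\le CS\quad\text{for }w\text{ in a fixed small ball around }\lambda_0, \tag{18}
$$

$$
S\le C\max_i|R_{w_i}-R_{w_0}|. \tag{19}
$$

Write $\phi(w):=a+w^\top r$. If $S$ is below a small constant, then $|\phi(w_i)|\le CS$ for all $i$. Hence $|a|+|r|\le CS$, which gives (17) and (18).

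Otherwise, (17) is immediate, and $e^{\phi(w_i)}\le CS$ for all $i$. This bound extends to the convex hull of the $w_i$, which contains a ball of fixed radius $2c$ around $\lambda_0$. For $|w-\lambda_0|\le c$ and $r\ne0$,

$$
c|r|e^{\phi(w)}\le e^{\phi(w+cr/|r|)}\le CS .
$$

Since $|\nabla_wR_w|\le C(1+e^{\phi(w)}+|r|e^{\phi(w)})$, inequality (18) follows.

For (19), write $w_0=\sum_{i\ge1}\theta_iw_i$ as a convex combination, and put $\Gamma(z):=\prod_{i\ge1}z_i^{\theta_i}$. Both positive vectors $(p_{w_i})_i$ and $(p_{w_i}+R_{w_i})_i$ satisfy

$$
z_0=c_0\Gamma(z),\qquad c_0:=\frac{\prod_{i\ge1}Z(w_i)^{\theta_i}}{Z(w_0)}.
$$

Strong convexity of $\log Z$ on compact convex sets bounds $c_0-1$ below by a positive constant. The geometric mean $\Gamma$ is increasing, and $\Gamma(z+t\mathbf 1)\ge\Gamma(z)+t$ for $t\ge0$.

Let $D:=\max_i|R_{w_i}-R_{w_0}|$. If $|R_{w_0}|>D$, one of the two vectors exceeds the other by at least $|R_{w_0}|-D$ in every coordinate. Hence $|R_{w_0}|\ge c_0(|R_{w_0}|-D)$. In either case $|R_{w_0}|\le c_0D/(c_0-1)$, which proves (19).

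Now let $B:=\Omega\setminus G$ and $\rho':=\int_BS$, which is finite. For $i\ge1$, put $g:=c_1\operatorname{sign}(R_{w_i}-R_{w_0})$ on $B$. On $G$, let $g$ be the element of $V_i+V_0$ that makes $g$ annihilate $V_i+V_0$. For a small constant $c_1>0$, this $g$ is admissible.

Apply (14) with $j=0$. The integrals over $G$ are $O(\rho)$, and (18) gives $\|R_w-R_{w_0}\|_{L^1(B)}=o(1)\rho'$. Using (16), we obtain

$$
c_1\|R_{w_i}-R_{w_0}\|_{L^1(B)}\le C\eta'+o(1)\rho'.
$$

Summing over $i$ and using (19) gives $\rho'\le C\eta'$. Together with (16) and (17), this yields $N(r)\le C\eta'$. Letting $\eta'\downarrow\max\{\eta,J\}$ proves (8). $\square$

## Appendix C: Proofs of Theorem 2(a) and Proposition 2

Let $\mu_w$ be the probability density proportional to $e^{a+w^\top h}$, so that $\tilde p_u=\mu_{w(u)}$. For given parameters $\lambda_i$, put $e_i(t):=e^{\lambda_i^\top t}/Z(\lambda_i)$.

### C.1 Differences of densities determine the features

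**Lemma 4.** *Let $\lambda_0,\dots,\lambda_{d+1}\in\Lambda$ be distinct, with $\lambda_1,\dots,\lambda_{d+1}$ affinely independent. Suppose that each $p_{\lambda_i}-p_{\lambda_0}$ is a finite linear combination of densities $\mu_w$. Then there are countably many analytic diffeomorphisms $\chi_n$, each defined on an open ball, such that for almost every $s$ we have $h(s)=\chi_n(q(s))$ for some $n$. Moreover, densities $\mu_w$ with distinct $w$ are linearly independent.*

*Proof.* The Jacobian of $(t_0,t)\mapsto e^{t_0}(e_i(t)/e_0(t)-1)_{i=1}^{d+1}$ is a positive multiple of the determinant with rows $(1-e_0/e_i,\ (\lambda_i-\lambda_0)^\top)$. This determinant is an exponential sum whose constant term is nonzero by affine independence. Hence

$$
\Psi:=\Big(\frac{e_i-e_0}{e_{d+1}-e_0}\Big)_{i=1}^d
$$

is a local diffeomorphism outside a closed null set. In particular, preimages of null sets under $\Psi\circ q$ are null.

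By assumption, $\Psi(q(s))=\tilde\Psi(h(s))$ almost everywhere, where the coordinates of $\tilde\Psi$ are ratios of exponential sums; the factor $e^a$ cancels. By Sard's theorem, $h(s)$ is a regular point of $\tilde\Psi$ for almost every $s$. Cover the regular points of both maps by countably many open sets on which they are invertible. The resulting branches of $\tilde\Psi^{-1}\circ\Psi$, restricted to rational balls, are the $\chi_n$.

It follows that preimages of null sets under $h$ are null. A nonzero exponential sum therefore cannot vanish at $h(s)$ for almost every $s$, which proves the last statement. $\square$

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_k\in\Lambda$ be distinct and affinely span $\mathbb R^d$, with $k\ge d+4$. Suppose that*

$$
\mu_{w_i}=\kappa p_{\lambda_i}+v,\qquad i=1,\dots,k, \tag{20}
$$

*for a constant $\kappa\ne0$ and a function $v$. Then $v=0$ almost everywhere, $\kappa=1$, and (9) holds.*

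*Proof.* The $w_i$ are distinct, and Lemma 4 applies. Fix a branch $\chi$, on a ball $U$, such that $h=\chi\circ q$ on a set of positive measure. It suffices to prove that $v=0$ almost everywhere on this set.

Write $\mu_{w_i}=e^aE_i(h)$, where $E_i$ is a positive multiple of the exponential with exponent $w_i$. After removing a closed null set and passing to countably many smaller balls, we may assume that $e_1\ne e_2$ and $E_1\circ\chi\ne E_2\circ\chi$ throughout $U$. Define the nonvanishing analytic functions

$$
\tilde e_i:=\frac{e_1-e_2}{E_1\circ\chi-E_2\circ\chi}\ E_i\circ\chi .
$$

By (20), $\tilde e_i(q(s))=\mu_{w_i}(s)/\kappa$ on the set under consideration. Thus $\tilde e_i-e_i$ is independent of $i$ on a nonnull subset of $U$. By analyticity, $\tilde e=e+z\mathbf 1$ on $U$ for an analytic function $z$, and $v=\kappa\,z\circ q$ on our set. We show that $z=0$.

Products of vectors below are taken coordinatewise. Let $H,\tilde H\subset\mathbb R^k$ be the spaces of values of affine functions at the $\lambda_i$ and at the $w_i$, respectively. Choose $\omega\in\tilde H$ with distinct coordinates. Let $\pi$ be the orthogonal projection onto $(H+\mathbb R\omega)^\perp$, which has dimension at least $k-d-2\ge2$. Let $\pi_i$ be the image of the $i$-th basis vector, and put $y_i:=1/e_i$. Then

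$$
\pi(\omega y)\wedge\pi y=\sum_{i<j}(\omega_i-\omega_j)\,y_iy_j\ \pi_i\wedge\pi_j. \tag{21}
$$

This analytic function is not identically zero. To see this, choose a direction $\xi$ and relabel so that $\xi^\top\lambda_1<\dots<\xi^\top\lambda_k$. Let $i$ be the first index with $\pi_i\ne0$, and $j$ the first with $\pi_i\wedge\pi_j\ne0$. Every other nonzero term of (21) has indices $i'\ge i$ and $j'\ge j$. The term $(i,j)$ therefore dominates all others at infinity along the ray spanned by $\xi$. Hence (21) is nonzero almost everywhere.

Fix a point of $U$ where (21) is nonzero. The vector $e$ and its partial derivatives span $eH$. The vector $\tilde e$ and its partial derivatives lie in $\tilde e\tilde H$. The identity $\tilde e=e+z\mathbf 1$ and its derivatives thus give

$$
eH+\mathbb R\mathbf 1\subset\tilde e\tilde H+\mathbb R\mathbf 1 .
$$

The left side has dimension $d+2$, because $\pi y\ne0$ implies $y\notin H$. The right side has dimension at most $d+2$, so the two spaces are equal. In particular, $\tilde e\omega\in eH+\mathbb R\mathbf 1$. Multiplying by $y$ gives

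$$
\omega+z\,\omega y\in H+\mathbb Ry .
$$

Applying $\pi$ and taking the exterior product with $\pi y$ yields $z\,\pi(\omega y)\wedge\pi y=0$. Hence $z=0$.

We have shown that $v=0$, and integration of (20) gives $\kappa=1$. Taking logarithms of the ratios $\mu_{w_i}/\mu_{w_1}=p_{\lambda_i}/p_{\lambda_1}$ gives $q=Ah+\alpha$. The matrix $A$ is invertible because $q$ is not almost everywhere confined to a hyperplane. $\square$

In Proposition 2(a), the condition $J=0$ gives (20) with $\kappa=(1-\epsilon)/(1-\tilde\epsilon)$. Lemma 5 therefore proves that case.

From now on, the model is regular and $\eta=J=0$. Let $W$ be the closure of $\{w(u)\}$, and put $\Sigma:=\{\mu_w-\mu_{w'}:w,w'\in W\}$. Call two distinct points $\lambda,\lambda'\in\Lambda$ *linked* if a nonzero multiple of $p_\lambda-p_{\lambda'}$ belongs to $\Sigma$.

We use Whitney's theorem in the following form (Whitney, 1932; Oxley, 2011, Section 5.3). Suppose that a bijection between the edges of two finite loopless graphs without isolated vertices preserves cycles in both directions. If one graph is simple and 3-connected, the bijection is induced by a graph isomorphism.

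**Lemma 6.** *Suppose that $k\ge d+4$ distinct, affinely spanning points of $\Lambda$ are the vertices of a 3-connected simple graph whose edges are linked pairs. Then (9) holds.*

*Proof.* Since the graph is connected, Lemma 4 applies, and the $\mu_w$ are linearly independent. Assign to each edge a pair $\{w,w'\}$ witnessing the link. These pairs form a second graph.

Differences of linearly independent vectors are linearly dependent exactly when the corresponding edges contain a cycle. The assignment therefore preserves cycles in both directions. Whitney's theorem gives points $w_i$ such that, on every edge,

$$
\mu_{w_i}-\mu_{w_j}=\kappa_{ij}(p_{\lambda_i}-p_{\lambda_j}),\qquad\kappa_{ij}\ne0 .
$$

Summing around a cycle and using independence of the $p_{\lambda_i}$ shows that $\kappa_{ij}$ is constant on that cycle. Any two edges lie on a common cycle, so all $\kappa_{ij}$ are equal. This gives (20), and Lemma 5 applies. $\square$

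### C.2 Differences that the outliers cannot explain

**Lemma 7.** *Suppose that distinct $\lambda_1,\dots,\lambda_k\in\Lambda$ satisfy*

$$
(1-\bar\epsilon)\Big(1-\int\min_ip_{\lambda_i}\Big)>\bar\epsilon. \tag{22}
$$

*Then $V:=\operatorname{span}\{p_{\lambda_1},\dots,p_{\lambda_k}\}$ contains a nonzero element of $\Sigma$.*

*Proof.* We use the farthest point construction of exposed points (Straszewicz, 1935). The space $L^1/V$ is separable, so there are functions $g_1,g_2,\dots$ with $\|g_n\|_\infty\le1$ whose common kernel is $V$. The map $\Pi p:=(2^{-n}g_n[p])_n$ takes values in the Hilbert space of square summable sequences. It has norm at most one and kernel $V$.

Let $\ell_0$ be given by Lemma 1. For $0<\tau<1$, let $w_\tau$ maximize $\ell_0[\mu_w]+\tau\|\Pi\mu_w\|^2$ on $W$, and define

$$
\ell_\tau[p]:=\ell_0[p]+2\tau\langle\Pi\mu_{w_\tau},\Pi p\rangle .
$$

These functionals are represented by uniformly bounded functions. Expanding the square shows that

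$$
\ell_\tau[\mu_w]\le\ell_\tau[\mu_{w_\tau}]-\tau\|\Pi(\mu_w-\mu_{w_\tau})\|^2,\qquad w\in W. \tag{23}
$$

On the true family, $\ell_\tau[p_{\lambda_i}]=0$. For $\lambda\in\Lambda$ and $D:=\min_i|\lambda-\lambda_i|$,

$$
\ell_\tau[p_\lambda]\le-cD^2+C\tau D\le C'\tau^2 .
$$

Condition (22) implies $\bar\epsilon<1/2$. Apply Lemma 2 with $\sigma=C'\tau^2$ and $\eta'=\tau^2$. By (11) and (23),

$$
\|\Pi(\tilde p_{u_i'}-\mu_{w_\tau})\|^2=O(\tau).
$$

Along a sequence $\tau\to0$, each $w(u_i')$ converges to some $w_i\in W$. Hence $\mu_{w_i}-\mu_{w_j}\in V$ for all $i,j$.

Suppose that all these differences vanish. Since $J=0$, we have $P_{u_i'}\ge(1-\bar\epsilon)\tilde p_{u_i'}$, and so $\liminf\int\min_iP_{u_i'}\ge1-\bar\epsilon$. On the other hand, (10) gives

$$
\int\min_iP_{u_i'}\le1-(1-\bar\epsilon)\Big(1-\int\min_ip_{\lambda_i}\Big)+2k\tau^2 .
$$

These two bounds contradict (22). $\square$

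Elements of $\Sigma$ integrate to zero. For $k=2$, Lemma 7 therefore says that $\lambda$ and $\lambda'$ are linked whenever $\mathrm{TV}(p_\lambda,p_{\lambda'})>\bar\epsilon/(1-\bar\epsilon)$. Lemma 6, applied to a complete graph, proves Proposition 2(b).

### C.3 Main proof

The true model is regular and has $J=0$. It remains to prove (9) for every regular model with $J=0$.

The inequality $\bar\epsilon<\epsilon^\star$ is equivalent to $(1-\bar\epsilon)(1-\beta)>\bar\epsilon$. For a dense sequence of distinct points $\lambda_i$ in the interior of $\Lambda$, the integrals $\int\min_{i\le k}p_{\lambda_i}$ decrease to $\beta$. Thus, for some $k$, condition (22) holds on a nonempty open set of $k$-tuples. By Lemma 7, each such tuple has an index set $I$ and nonzero coefficients $c_i$ with

$$
\sum_{i\in I}c_ip_{\lambda_i}\in\Sigma. \tag{24}
$$

The sum integrates to zero, so $|I|\ge2$.

We show that $n:=|I|\ge3$ is possible only for a null set of tuples. On the open set where the $c_i$ are nonzero and the $\lambda_i$ distinct, consider the smooth map $(c_i,\lambda_i)_{i\in I}\mapsto\sum_ic_ip_{\lambda_i}\in L^1$. Its differential sends $(\dot c_i,\dot\lambda_i)_i$ to

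$$
\sum_ip_{\lambda_i}\big\{\dot c_i+c_i\dot\lambda_i^\top(q-\nabla\log Z(\lambda_i))\big\}.
$$

This is injective by independence of exponentials, so the map is locally bi-Lipschitz onto its image. The set $\Sigma$ is a Lipschitz image of $W\times W$ and has Hausdorff dimension at most $2d$. Its preimage, and the projection of that preimage to $(\lambda_i)_{i\in I}\in\mathbb R^{nd}$, thus have dimension at most $2d<nd$.

Consequently, almost every tuple in our open set contains a linked pair. The set of linked pairs is $\sigma$-compact, and it must therefore have positive measure. Let $\theta>0$ be its measure under the uniform distribution on $\Lambda^2$.

Now put $n:=d+2$, and draw $\lambda_1,\dots,\lambda_n,\lambda_1',\dots,\lambda_n'$ independently and uniformly from $\Lambda$. Two applications of Jensen's inequality show that all pairs $(\lambda_i,\lambda_j')$ are linked with probability at least $\theta^{n^2}$. Almost surely, the $2n$ points are distinct and affinely spanning. The complete bipartite graph on them is 3-connected, and $2n\ge d+4$. Lemma 6 now gives (9). $\square$

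## Appendix D: Proofs of Proposition 1 and Theorem 2(b)

Both proofs use the two-point method for Huber's model (see Chen et al., 2018).

Choose disjoint closed cubes $Q_1,Q_2\subset Q$ and a nonzero smooth vector field $\psi$ supported in the interior of $Q_2$. For small $\tau>0$, the map $\phi:=\mathrm{id}+\tau\psi$ is a diffeomorphism that preserves $\Omega$. We compare the mixing functions $f$ and $f':=f\circ\phi^{-1}$. In the coordinate $s=f^{-1}(x)$, the second process has sufficient statistic $q\circ\phi$ and target densities $p_\lambda':=(p_\lambda\circ\phi)\det\nabla\phi$. Uniformly on $\Lambda$,

$$
e^{-C\tau}p_\lambda\le p_\lambda'\le e^{C\tau}p_\lambda. \tag{25}
$$

**No feature is accurate for both processes.** Suppose that $h$ has error less than a small $\sigma$ for both. After an affine change of $h$, and with $N$ as in Appendix B, there is an affine map $L$ with

$$
N(h-q)\le\sigma,\qquad N(L(h)-q\circ\phi)\le2\sigma .
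$$

Since $\phi=\mathrm{id}$ on $Q_1$, Lemma 3 on $Q_1$ shows that $L-\mathrm{id}$ has coefficients $O(\sigma)$. The set where $|h-q|>1$ has measure at most $\sigma$ in $\Omega$, so $N(L(h)-h)\le C\sigma$. Hence $N(q\circ\phi-q)\le C\sigma$. But $N(q\circ\phi-q)\ge c\tau$, because $q$ is bi-Lipschitz on $Q$. Every $h$ therefore has error at least $c'\tau$ for one of the two processes.

**Proof of Proposition 1.** Let the first process have no outliers. By (25), its density $p_{\lambda(u)}$ also equals $e^{-C\tau}p'_{\lambda(u)}$ plus a nonnegative function. It is thus a contamination of the second process with ratio at most $C\tau$. Take $\tau=t/C$ and use (6). $\square$

**Proof of Theorem 2(b).** Put $\underline p:=e^{-C\tau}\inf_{\lambda\in\Lambda}p_\lambda$, which has mass $\beta':=e^{-C\tau}\beta$. By (25), it lies below every $p_\lambda$ and every $p'_\lambda$. Let $u=(\lambda,\lambda')$ range over $\Lambda^2$, and define

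$$
P_u:=\frac{p_\lambda+p'_{\lambda'}-\underline p}{2-\beta'} .
$$

This is a contamination of $p_\lambda$ by $(p'_{\lambda'}-\underline p)/(1-\beta')$. It is also a contamination of $p'_{\lambda'}$ by $(p_\lambda-\underline p)/(1-\beta')$. In each description the target and the outliers depend on different coordinates of $u$, so $\eta=0$. Both have ratio $(1-\beta')/(2-\beta')$, which is less than $\bar\epsilon$ for small $\tau$. As shown above, no $h$ satisfies (9) for both. $\square$

## References

- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
- M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46, 2018.
- H. Fujisawa and S. Eguchi. Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis*, 99, 2008.
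- D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.
- É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022.
- H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, É. Gassiat, and A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.
- P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.
- A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.
- A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
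- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 20, 2019.
- I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
- B. M. G. Nielsen, E. Marconato, A. Dittadi, and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*, 2025.
- B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi, and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
- J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011.
- K. Roth, M. Ibrahim, Z. Akata, P. Vincent, and D. Bouchacourt. Disentanglement of correlated factors via Hausdorff factorized support. *ICLR*, 2023.
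- H. Sasaki and T. Takenouchi. Representation learning for maximization of MI, nonlinear ICA and nonlinear subspaces with robust density ratio estimation. *JMLR*, 23, 2022.
- H. Sasaki, T. Takenouchi, R. Monti, and A. Hyvärinen. Robust contrastive learning and nonlinear ICA in the presence of outliers. *UAI*, 2020. arXiv:1911.00265.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.
- S. Straszewicz. Über exponierte Punkte abgeschlossener Punktmengen. *Fundamenta Mathematicae*, 24, 1935.
- Y. Wang and M. I. Jordan. Desiderata for representation learning: A causal perspective. arXiv:2109.03795, 2021.
- H. Whitney. Congruent graphs and the connectivity of graphs. *American Journal of Mathematics*, 54, 1932.
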